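# On Existence in Active Infinite Horizon Problems with Advance Notice and Recurrent Data

Claude

*Autonomous unpublished manuscript*

MSC 49J15, 37B20, 91B62

**Abstract:** In a control problem with active infinite horizon, a process is evaluated at each large time $T$ together with a terminal action. An instantaneous action does not guarantee that an optimal process exists. Here the action takes time: the end is announced at $T$ and occurs at $T+\ell(T)$. We consider problems, not necessarily concave, with a compact control set, convex velocity–payoff sets, processes that persist under small changes of the data, bounded finite-horizon solutions, and value functions that are relatively compact modulo constants. We prove that if the data are driven by a Poisson stable motion, up to a summable term in the payoff, then a weakly overtaking optimal process exists whenever $\ell(T)\to\infty$, however slowly. No turnpike property is assumed. Conversely, if the driving motion is not Poisson stable, then for every prescribed continuous $\ell$ some planar concave problem of this class has no solution. For Birkhoff recurrent data, with the compactness assumptions holding on the whole state set, the optimal processes are the same for all continuous $\ell\to\infty$, and overtaking optimality coincides with agreeability.

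**Keywords:** active infinite horizon, existence theorem, weakly overtaking optimality, agreeable plan, Poisson stability

## 1. Introduction

Khlopin and Belyakov [13] added a terminal action to the infinite-horizon control problem, hoping to remove the nonexistence caused by endless postponement. Their consumer's problem shows that a weakly overtaking optimal process may still fail to exist. We ask which terminal actions do guarantee existence, and for which data.

Existence theorems for undiscounted problems, beginning with Gale [11] and Brock [2], mostly rest on concavity with a unique optimal steady state, or on a turnpike property [5; 15]. Controllability alone gives processes that are optimal up to a bounded error [14]. A terminal action that consumes the remaining stock appears in [3]. The closest idea to ours is that of agreeable plans, due to Hammond and Mirrlees [12] (see also [4; 16]). There the planner learns the horizon $N$ at a time $T$, and $N\to\infty$ with $T$ fixed.

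We let $T$ and $N=T+\ell(T)$ grow together, and call $\ell$ the notice. The terminal action is the control used during the notice period. Under the hypotheses (H1)–(H3) below, which concern compactness and continuity, a diagonal argument produces some notice, tailored to the problem, for which a solution exists. We show that for the whole class (H1)–(H3) there is a dichotomy, decided by the motion that drives the data.

- If this motion is Poisson stable, every notice $\ell(T)\to\infty$ works for every problem of the class (Theorem 1).
- Otherwise, no continuous notice, however long, works for all of them (Theorem 3).

A bounded notice fails even for autonomous problems. For Birkhoff recurrent data, with (H3) holding on the whole state set, the choice of a diverging notice does not affect the set of solutions (Theorem 2). Section 6 returns to the consumer's problem.

For autonomous problems on a compact state set, existence can also be derived from the theory of contraction semigroups [8] or, for Tonelli Lagrangians, from Fathi's convergence theorem [9]. Recurrent data give no such semigroup, and our proof is different.

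## 2. The general statement

Let $(\sigma^t)_{t\in\mathbb R}$ be a continuous flow on a complete metric space $\Omega$. Fix $\omega\in\Omega$ and put $\omega_t\triangleq\sigma^t\omega$. Denote by $\Lambda$ the set of limit points of $\omega_t$ as $t\to+\infty$. This set is closed and invariant.

The point $\omega$ is *Poisson stable* if $\omega\in\Lambda$. It is *Birkhoff recurrent* if the closure of its orbit is a compact minimal set. The second property implies the first, and it holds for constant, periodic and almost periodic motions. If $\Omega$ is separable and carries an invariant Borel probability, then almost every point is Poisson stable by Poincaré's recurrence theorem.

For a horizon $N$, consider the problem $P(N)$:

$$\text{maximize } g_0(x(0))+\int_0^N\big[g_1(\omega_t,x(t),u(t))+q(t,x(t),u(t))\big]dt+g_2(N,x(N))$$
$$\text{s.t. } \dot x(t)=f(\omega_t,x(t),u(t)),\ u(t)\in U \text{ a.e.};\quad x(t)\in X,\ x(0)\in X_0 .$$

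The terms $g_0$ and $g_2$ are the payoffs of the best instantaneous initial and terminal actions. The value $g_2=-\infty$ is allowed and encodes terminal constraints. The term $q$ accommodates discounted payoffs.

For $\alpha\in\Omega$, an *$\alpha$-process* on an interval is a pair $\pi=(x,u)$ of an absolutely continuous arc in $X$ and a measurable control in $U$ such that $\dot x=f(\sigma^t\alpha,x,u)$ a.e. Put
$$I^\alpha_{s,t}(\pi)\triangleq\int_s^t g_1(\sigma^{t'}\alpha,x(t'),u(t'))\,dt'.$$
Let $W_N$ be the value of $P(N)$. Let $V_N(t,y)$ be the supremum of $\int_t^N(g_1+q)\,dt'+g_2(N,x(N))$ over $\omega$-processes on $[t,N]$ with $x(t)=y$.

Our hypotheses are as follows.

**(H1)** The sets $X_0\subset X\subset\mathbb R^n$ are nonempty and closed, $U$ is a compact subset of a Euclidean space, and $g_0:X_0\to\mathbb R$ is upper semicontinuous. The maps $f,g_1,q$ are continuous, and $|q(t,x,u)|\le\beta(t)$ with $\beta\in L^1(\mathbb R_+)$. At each point the sets $\{(f,\zeta):u\in U,\ \zeta\le g_1\}$ and $\{(f,\zeta):u\in U,\ \zeta\le g_1+q\}$ are convex.

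**(H2)** If $\alpha_i\to\alpha$ and $\pi$ is an $\alpha$-process on $[s,t]$, then for large $i$ there are $\alpha_i$-processes $\pi_i$ on $[s,t]$ whose end points converge to those of $\pi$, with $I^{\alpha_i}_{s,t}(\pi_i)\to I^\alpha_{s,t}(\pi)$.

**(H3)** There are $\tau\ge0$, a compact set $K$ and a bounded relatively open set $G\subset X$ containing $K$ such that:

- for $N\ge\tau$, the value $W_N$ is finite and is attained at a process $\pi^N$ that stays in $K$ on $[0,N-\tau]$;
- the functions $V_N(t,\cdot)$, $0\le t\le N-\tau$, are finite and equicontinuous on $\overline G$, and their oscillations on $\overline G$ are bounded by one constant $C$.

An *admissible process* is an $\omega$-process on $\mathbb R_+$ that starts in $X_0$. A *notice* is a continuous function $\ell:\mathbb R_+\to\mathbb R_+$. It is *diverging* if $\ell(T)\to\infty$. Put
$$z(T;\pi)\triangleq g_0(x(0))+\int_0^T(g_1+q)\,dt .$$
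The active infinite horizon problem with notice $\ell$ is
$$\text{maximize } J_\ell(T;\pi)\triangleq z(T;\pi)+V_{T+\ell(T)}(T,x(T))\quad\text{as }T\uparrow\infty. \tag{2.1}$$
This is a problem of the type introduced in [13], with the terminal action already optimized. That action can be taken to be finite-dimensional: it is the state to be reached at the closing date $T+\ell(T)$. The instantaneous case is $\ell\equiv0$.

An admissible $\hat\pi$ is *weakly overtaking optimal* if, for every admissible $\pi$ and $\varepsilon>0$, the inequality $J_\ell(T;\hat\pi)\ge J_\ell(T;\pi)-\varepsilon$ holds for arbitrarily large $T$. It is *overtaking optimal* if this inequality always holds for all sufficiently large $T$.

For an $\omega$-process $\pi$ that starts in $X_0$ and is defined at least on $[0,T]$, define the *regret*
$$R(T,N;\pi)\triangleq W_N-z(T;\pi)-V_N(T,x(T)),\qquad T\le N .$$
By dynamic programming, $R$ is nonnegative and nondecreasing in $T$. Since $J_\ell(T;\pi)\le W_{T+\ell(T)}$, the condition
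$$\liminf_{T\to\infty}R(T,T+\ell(T);\hat\pi)=0 \tag{2.2}$$
implies weakly overtaking optimality, with one sequence of times serving all competitors. Following [12], call an admissible $\pi$ *agreeable* if $R(T,N;\pi)\to0$ as $N\to\infty$ for each fixed $T$.

Finally, we write $\pi_k\to\hat\pi$ if $\hat\pi$ is admissible, $x_k\to\hat x$ locally uniformly, and $z(T;\hat\pi)\ge\limsup_k z(T;\pi_k)$ for every $T$.

## 3. Existence of optimal processes

**Theorem 1.** *Assume (H1)–(H3), and let $\omega$ be Poisson stable. Then problem (2.1) has a weakly overtaking optimal process for every diverging notice.*

*More precisely, there is a sequence $T_k\to\infty$ such that, for every diverging notice $\ell$, the sequence $\pi^{T_k+\ell(T_k)}$ has a limit point, and each of its limit points satisfies (2.2).*

**Remark 1.** Hypothesis (H2) holds if $f$ does not depend on $\alpha$: keep the same process. It also holds if $X=\mathbb R^n$ and $f$ is uniformly Lipschitz in $x$: keep the same control and initial point.

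Hypothesis (H3) follows from controllability of the kind used in [14]. Let $X$ be compact, and let each $g_2(N,\cdot)$ be upper semicontinuous and not identically $-\infty$. Suppose that the best payoffs $H_t(y,y')$ of moving from $y$ at time $t$ to $y'$ at time $t+\tau$ form a bounded equicontinuous family on $X\times X$. Then (H3) holds with $K=X$, by Lemma 1 below and the identity $V_N(t,y)=\sup_{y'}[H_t(y,y')+V_N(t+\tau,y')]$.

The proof has two steps. Recurrence lets us prolong a finite-horizon solution and its value function to the whole half-line, with one small jump. Compactness then forces the prolonged paths to come close to each other, so that each is almost optimal for the horizons of the others. We use dominated functions and calibrated curves as in weak KAM theory [9], and Fort's argument on points of continuity [10].

We begin with a form of the Filippov–Cesari closure theorem [6].

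**Lemma 1.** *Assume (H1). Let $\alpha_i\to\alpha$ and $S_i\to\infty$, and let $\pi_i$ be $\alpha_i$-processes on $[0,S_i)$ that lie in one compact set. Along a subsequence, $x_i$ converges locally uniformly to the arc of an $\alpha$-process $\pi$ on $\mathbb R_+$ such that*
$$I^\alpha_{s,t}(\pi)\ge\limsup_i I^{\alpha_i}_{s,t}(\pi_i)\qquad\text{for all } s\le t.$$
*The same holds on a fixed compact interval and, for $\alpha_i\equiv\omega$, with $g_1+q$ in place of $g_1$.*

*Proof.* The functions $(\dot x_i,g_1(\sigma^t\alpha_i,x_i,u_i))$ are uniformly bounded on compact intervals. Along a subsequence, $x_i\to x$ locally uniformly and these functions converge weakly on compact intervals to some $(\dot x,\zeta)$. Their distance to the closed convex set from (H1), taken at $(\sigma^t\alpha,x(t))$, tends to zero locally uniformly in $t$. By Mazur's lemma, $(\dot x,\zeta)$ belongs to this set a.e. Filippov's selection lemma gives a control with $\dot x=f$ and $g_1\ge\zeta$ a.e. The other cases are identical. $\square$

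In particular, every sequence $\pi^{N_k}$ with $N_k\to\infty$ has a limit point.

In the rest of this section the assumptions of Theorem 1 are in force. Fix $y_0\in K$ and put $[\varphi]\triangleq\varphi-\varphi(y_0)$ for $\varphi\in C(\overline G)$. Let $Q$ be the closure in $C(\overline G)$ of the set of all $[V_N(t,\cdot)]$ with $0\le t\le N-\tau$. By (H3), $Q$ is compact. Let $m$ be a continuous nondecreasing modulus of continuity common to its elements, with $m(0)=0$.

An *$\varepsilon$-certificate* for $\alpha$ on $[0,S)$ is a pair $(\pi,\varphi)$ with the following properties. The $\alpha$-process $\pi=(x,u)$ is defined on $[0,S)$ and lies in $K$. The function $\varphi:[0,S)\times\overline G\to\mathbb R$ satisfies $[\varphi(t,\cdot)]\in Q$ for all $t$. For $0\le s\le t<S$ and every $\alpha$-process $\pi'=(x',u')$ on $[s,t]$ with both ends in $G$,
$$\varphi(s,x'(s))\ge I^\alpha_{s,t}(\pi')+\varphi(t,x'(t))-\varepsilon, \tag{3.1}$$
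$$\varphi(s,x(s))\le I^\alpha_{s,t}(\pi)+\varphi(t,x(t))+\varepsilon. \tag{3.2}$$
Call $(x(0),[\varphi(0,\cdot)])\in K\times Q$ the *origin* of the certificate. Denote by $\mathcal C(\alpha)$ the set of origins of all $0$-certificates for $\alpha$ on $[0,\infty)$.

Finite-horizon problems supply certificates. Let $\pi$ be feasible in $P(N)$ and stay in $K$ on $[T,N-\tau]$. By dynamic programming, $(\pi(T+\cdot),V_N(T+\cdot,\cdot))$ is an $\varepsilon$-certificate for $\omega_T$ on $[0,N-\tau-T)$, with
$$\varepsilon=R(N,N;\pi)-R(T,N;\pi)+\int_T^\infty\beta(t)\,dt. \tag{3.3}$$

**Lemma 2.** *Let $\alpha_i\to\alpha$, $\varepsilon_i\to0$ and $S_i\to\infty$, where $S_i=\infty$ is allowed. Let $(\pi_i,\varphi_i)$ be $\varepsilon_i$-certificates for $\alpha_i$ on $[0,S_i)$ whose origins converge to $\xi$. Then $\xi\in\mathcal C(\alpha)$.*

*Proof.* Take a subsequence and a process $\pi$ from Lemma 1, and normalize $\varphi_i(0,y_0)=0$. Apply (3.1) and (3.2) to $\pi_i$ on $[0,t]$. They show that $\varphi_i(t,x_i(t))$ is bounded in $i$ for each fixed $t$. Hence the sequence $\varphi_i(t,\cdot)$ is relatively compact in $C(\overline G)$. Let $\varphi(t,\cdot)$ be its limit along one free ultrafilter, the same for all $t$. Then $[\varphi(t,\cdot)]\in Q$, and the origin of $(\pi,\varphi)$ is $\xi$.

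Lemma 1 gives (3.2) with $\varepsilon=0$. To obtain (3.1), approximate $\pi'$ by $\alpha_i$-processes as in (H2). Their ends lie in $G$ for large $i$, since $G$ is open in $X$. Write (3.1) for these processes and pass to the limit. $\square$

**Lemma 3.** *There is a point $\omega^*\in\Lambda$ such that $\operatorname{dist}(\xi,\mathcal C(\alpha_k))\to0$ whenever $\xi\in\mathcal C(\omega^*)$, $\alpha_k\in\Lambda$ and $\alpha_k\to\omega^*$.*

*Proof.* Let $\alpha=\lim\omega_{t_i}$ with $t_i\to\infty$. Apply (3.3) to $\pi^{2t_i}$ with $T=t_i$. The compactness of $K\times Q$ and Lemma 2 give $\mathcal C(\alpha)\ne\varnothing$. Lemma 2 also shows that $\mathcal C$ has a closed graph. Thus, for every $\xi\in K\times Q$, the function $\alpha\mapsto\operatorname{dist}(\xi,\mathcal C(\alpha))$ is finite and lower semicontinuous on $\Lambda$.

The space $\Lambda$ is nonempty and complete, so each of these functions is continuous at the points of a residual set. Choose a common point of continuity $\omega^*$ for all $\xi$ in a countable dense subset of $K\times Q$. The distance is $1$-Lipschitz in $\xi$, so $\omega^*$ is a point of continuity for every $\xi$. $\square$

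Fix this point $\omega^*$ and consider sequences such that
$$T_k\to\infty,\qquad N_k-T_k\to\infty,\qquad \omega_{T_k}\to\omega^*. \tag{3.4}$$

**Lemma 4.** *Assume (3.4). Let $\pi_k$ be feasible in $P(N_k)$, stay in $K$ on $[0,N_k-\tau]$, and satisfy $R(N_k,N_k;\pi_k)-R(T_k,N_k;\pi_k)\to0$. Then, after passing to a subsequence, there are $\delta_k\to0$ such that for all $j<k$*
$$R(T_j,N_j;\pi_k)+R(T_j,N_k;\pi_j)\le R(T_j,N_j;\pi_j)+R(T_k,N_k;\pi_k)+\delta_j+\delta_k. \tag{3.5}$$

*Proof.* **Step 1: prolongation.** We may assume that $T_k$ increases strictly, that $T_k<N_k-\tau$, and that $(x_k(T_k),[V_{N_k}(T_k,\cdot)])$ converges to some $\xi$. By (3.3) and Lemma 2, $\xi\in\mathcal C(\omega^*)$.

Since $\omega$ is Poisson stable, every $\omega_{T_k}$ belongs to $\Lambda$. Lemma 3 therefore gives $0$-certificates for $\omega_{T_k}$ on $[0,\infty)$ whose origins tend to $\xi$. Shifting time by $T_k$, we obtain $\omega$-processes $\tilde\pi_k=(\tilde x_k,\tilde u_k)$ and functions $\varphi_k$ on $[T_k,\infty)$. After adding a constant to each $\varphi_k$, we can choose $\varepsilon_k\to0$ such that
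$$\|\varphi_k(T_k,\cdot)-V_{N_k}(T_k,\cdot)+W_{N_k}\|\le\varepsilon_k,\quad m(|\tilde x_k(T_k)-x_k(T_k)|)\le\varepsilon_k,\quad \int_{T_k}^\infty\beta\le\varepsilon_k. \tag{3.6}$$

Define a path $y_k$, its accumulated payoff $z_k$, and a function $\Phi_k$ by
$$\big(y_k(t),z_k(t),\Phi_k(t,\cdot)\big)\triangleq
\begin{cases}
\big(x_k(t),\ z(t;\pi_k),\ V_{N_k}(t,\cdot)-W_{N_k}\big), & t\le T_k,\\
\big(\tilde x_k(t),\ z(T_k;\pi_k)+I^\omega_{T_k,t}(\tilde\pi_k),\ \varphi_k(t,\cdot)\big), & t>T_k.
\end{cases}$$
All paths $y_k$ lie in $K$, and all functions $\Phi_k(t,\cdot)$ have modulus $m$. For any indices $j,k$ put
$$D_{jk}(t)\triangleq-z_k(t)-\Phi_j(t,y_k(t)).$$
Then $D_{jk}(t)=R(t,N_j;\pi_k)$ for $t\le\min(T_j,T_k)$.

We claim that, for $j\neq k$ and $s\le t$,
$$D_{jk}(s)\le D_{jk}(t)+2\varepsilon_j+2\varepsilon_k. \tag{3.7}$$
Before $\min(T_j,T_k)$, the function $D_{jk}$ is nondecreasing by dynamic programming. After $\max(T_j,T_k)$, it is nondecreasing by (3.1). Between these times one of the same two inequalities applies, but $q$ is counted in only one of $z_k$ and $\Phi_j$. By (3.6), this causes an error of at most $\varepsilon_j+\varepsilon_k$. The jump of $\Phi_j$ at $T_j$ changes $D_{jk}$ by at most $\varepsilon_j$, and the jump of $y_k$ at $T_k$ changes it by at most $\varepsilon_k$. This proves (3.7).

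By (3.1) and (3.2), $D_{kk}$ is constant on $(T_k,\infty)$. Hence (3.6) gives
$$D_{kk}(t)\le R(T_k,N_k;\pi_k)+2\varepsilon_k,\qquad t>T_k. \tag{3.8}$$

**Step 2: exchange.** The accumulated payoffs cancel in the identity
$$(D_{jk}+D_{kj}-D_{jj}-D_{kk})(t)=\Phi_j(t,y_j(t))-\Phi_j(t,y_k(t))+\Phi_k(t,y_k(t))-\Phi_k(t,y_j(t)).$$
Its right side is at most $2m(|y_j(t)-y_k(t)|)$. Let $j<k$ and $t>T_k$. Apply (3.7) with $s=T_j$ to both $D_{jk}$ and $D_{kj}$, and then use (3.8). We obtain (3.5) with $\delta_j+\delta_k$ replaced by
$$6\varepsilon_j+6\varepsilon_k+2m(|y_j(t)-y_k(t)|).$$

By a diagonal argument, choose $t_i\to\infty$ such that $y_k(t_i)$ tends to some $a_k\in K$ for each $k$. Pass to a subsequence of indices $k$ along which $a_k\to a$, and let $t=t_i\to\infty$. Since
$$m(|a_j-a_k|)\le m(2|a_j-a|)+m(2|a_k-a|),$$
inequality (3.5) holds with $\delta_k\triangleq6\varepsilon_k+2m(2|a_k-a|)$. $\square$

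*Proof of Theorem 1.* We first show that
$$\text{(3.4) and }\pi^{N_k}\to\hat\pi\quad\text{imply}\quad R(T_k,N_k;\hat\pi)\to0. \tag{3.9}$$
Apply Lemma 4 to $\pi_k=\pi^{N_k}$, starting from an arbitrary subsequence. Both regrets on the right of (3.5) vanish, and the second regret on the left is nonnegative. Thus $R(T_j,N_j;\pi_k)\le\delta_j+\delta_k$ for $j<k$ along a further subsequence.

Fix $j$ and let $k\to\infty$. The function $V_{N_j}(T_j,\cdot)$ is continuous on $K$, and $z(T_j;\hat\pi)\ge\limsup_k z(T_j;\pi_k)$. Therefore $R(T_j,N_j;\hat\pi)\le\delta_j$. Since the initial subsequence was arbitrary, (3.9) follows.

Now choose $T_k\to\infty$ with $\omega_{T_k}\to\omega^*$. For any diverging notice, $N_k\triangleq T_k+\ell(T_k)$ satisfies (3.4). By Lemma 1, the sequence $\pi^{N_k}$ has a limit point. By (3.9), every limit point satisfies (2.2). $\square$

## 4. Independence of the notice

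**Theorem 2.** *Assume (H1)–(H3), and let $\omega$ be Birkhoff recurrent.*

*(a) A weakly overtaking optimal process exists for every unbounded notice. For a diverging notice, every limit point of $\pi^N$ as $N\to\infty$ is weakly overtaking optimal.*

*(b) Suppose also that $K=X$. Then the set of weakly overtaking optimal processes is the same for all diverging notices. For each such notice, an admissible process is overtaking optimal if and only if it is agreeable.*

*Proof.* We use two observations.

First, in the compact minimal set $\Lambda$, all sufficiently long orbit segments meet any given neighbourhood of $\omega^*$. So if $N_k-T_k\to\infty$, we can move $T_k$ forward into the middle third of $[T_k,N_k]$ so that (3.4) holds. This move cannot decrease a regret. Hence (3.9) improves to
$$N_k-T_k\to\infty\ \text{ and }\ \pi^{N_k}\to\hat\pi\quad\text{imply}\quad R(T_k,N_k;\hat\pi)\to0. \tag{4.1}$$

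Second, by the continuity of $\ell$, every sequence $N_k\to\infty$ has, for large $k$, the form $T_k+\ell(T_k)$ with $T_k\to\infty$.

**Part (a).** If $\ell$ is unbounded, take $T_k\to\infty$ with $\ell(T_k)\to\infty$ and apply Lemma 1 and (4.1). The second assertion follows from (4.1) and the second observation.

**Part (b).** Let $\pi$ be admissible, $T_k\to\infty$ and $N_k-T_k\to\infty$. Suppose that $\rho(s)\triangleq\lim_kR(s,N_k;\pi)$ exists in $[0,\infty]$ for all natural $s$, which can always be arranged by passing to a subsequence. We claim that
$$\lim_kR(T_k,N_k;\pi)=\rho_\infty\triangleq\lim_{s\to\infty}\rho(s). \tag{4.2}$$

By monotonicity, the lower limit on the left is at least $\rho_\infty$. Suppose that $R(T_k,N_k;\pi)\ge\lambda>\rho_\infty$ along a subsequence. By the first observation, we may assume (3.4). Choose natural $S_k\le T_k$ tending to infinity so slowly that $R(S_k,N_k;\pi)\to\rho_\infty$. Let $\pi_k$ coincide with $\pi$ on $[0,S_k]$ and continue $1/k$-optimally up to $N_k$. Both $R(T_k,N_k;\pi_k)$ and $R(N_k,N_k;\pi_k)$ then tend to $\rho_\infty$, so Lemma 4 applies.

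For fixed $j$ and large $k$ we have
$$R(T_j,N_j;\pi_k)=R(T_j,N_j;\pi)\ge\lambda,\qquad R(T_j,N_k;\pi_j)\ge R(S_j,N_k;\pi).$$
Letting $k\to\infty$ in (3.5) gives $\lambda+\rho(S_j)\le R(T_j,N_j;\pi_j)+\rho_\infty+\delta_j$. Letting $j\to\infty$ gives $\lambda\le\rho_\infty$, a contradiction. This proves (4.2).

If $\hat\pi$ is agreeable, then (4.2) yields $R(T,T+\ell(T);\hat\pi)\to0$, so $\hat\pi$ is overtaking optimal. Conversely, let $\hat\pi$ be overtaking optimal, and take any $N_k=T_k+\ell(T_k)\to\infty$. Along a subsequence, $\pi^{N_k}$ converges to some $\pi$, and (4.1) gives
$$R(T_k,N_k;\hat\pi)\le R(T_k,N_k;\pi)+o(1)\to0 .$$
By the monotonicity of the regret, $\hat\pi$ is agreeable.

It remains to treat weakly overtaking optimality. Put $\Delta(T;\pi)\triangleq\sup_{\pi'}z(T;\pi')-z(T;\pi)$, where $\pi'$ ranges over $\omega$-processes on $[0,T]$ that start in $X_0$. Since $W_N=\sup_{\pi'}[z(T;\pi')+V_N(T,x'(T))]$, we have
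$$|R(T,N;\pi)-\Delta(T;\pi)|\le C\qquad\text{for }T\le N-\tau .$$
Hence $\Delta(T';\pi)\ge\Delta(T;\pi)-2C$ for $T'\ge T$. So $\Delta(\cdot;\pi)$ is either bounded or tends to $+\infty$. It is bounded for the process given by Theorem 1. Consequently, it is bounded for any $\hat\pi$ that is weakly overtaking optimal under some diverging notice.

For such a $\hat\pi$ and any admissible $\pi$, consider
$$J_\ell(T;\hat\pi)-J_\ell(T;\pi)=R(T,N;\pi)-R(T,N;\hat\pi),\qquad N=T+\ell(T).$$
The last regret is bounded. By (4.2), after passing to a subsequence, the limit of this difference depends only on the closing dates $N_k$. By the second observation, every diverging notice realizes the same closing dates. The upper limit of the difference is therefore independent of $\ell$. $\square$

## 5. The simplest dynamics and converse statements

We now check the hypotheses for dynamics of the kind studied in [13], and show that the conditions on $\omega$ and $\ell$ are sharp already in this case.

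**Proposition 1.** *Assume (H1). Let $X,U\subset\mathbb R^n$ be convex and compact, and let $f(\alpha,x,u)=u-e(\alpha)$, where $U$ contains the closed ball of a fixed radius $\eta>0$ about each $e(\alpha)$. Let each $g_2(N,\cdot)$ be upper semicontinuous and not identically $-\infty$. Suppose that $t\mapsto e(\omega_t)$ is uniformly continuous and that the family $g_1(\omega_t,\cdot,\cdot)$ is bounded and equicontinuous; both hold if $\Omega$ is compact. Then (H2) and (H3) hold with $K=X$.*

*Proof.* For (H2), put $\kappa_i\triangleq\eta^{-1}\max_{t'\in[s,t]}|e(\sigma^{t'}\alpha_i)-e(\sigma^{t'}\alpha)|\to0$. The arc $(1-\kappa_i)x+\kappa_ix(s)$ lies in $X$. Under $\alpha_i$ it is generated by the control
$$(1-\kappa_i)u+\kappa_ie(\sigma^{t'}\alpha)+e(\sigma^{t'}\alpha_i)-e(\sigma^{t'}\alpha)\in U .$$
These arcs and controls converge uniformly to $(x,u)$.

For (H3), put $\tau\triangleq1+2\eta^{-1}\operatorname{diam}X$. Uniform motion between any two points of $X$ over a time of at least $\tau$ has speed at most $\eta/2$, and is therefore a process. So $V_N(t,\cdot)$ is finite for $t\le N-\tau$, and $P(N)$ has a solution by Lemma 1.

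Take a process on $[t,N]$ that starts at $y$, a point $y'\in X$, and $\kappa,h\in(0,1)$. We modify the process twice.

1. On $[t,t+\tau]$, mix it with the uniform motion that has the same ends, giving the latter the weight $\kappa$. For the new process $(\tilde x,\tilde u)$, the ball of radius $\kappa\eta/2$ about $\tilde u$ lies in $U$ on this interval.
2. On $[t,t+h]$, replace it by the uniform motion from $y'$ to $\tilde x(t+h)$. The required control differs from the mean of $\tilde u$ over this interval by at most $|y-y'|/h$ plus the oscillation of $e(\omega_\cdot)$ there. It lies in $U$ once this sum is at most $\kappa\eta/2$.

Choose first $\kappa$, then $h$, and then $|y-y'|$ small. The payoff changes by an arbitrarily small amount, uniformly in $t$, $N$ and the process. For the term $q$, this follows from dominated convergence and the absolute continuity of $\int\beta$. Thus the functions $V_N(t,\cdot)$ are uniformly equicontinuous. Since $X$ is convex and compact, their oscillations are uniformly bounded. $\square$

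**Theorem 3.** *In each case below there is a concave problem, with $f=u$ and $q=0$, that satisfies (H1)–(H3) with $K=X$ and has the stated property.*

*(a) If $\omega$ is not Poisson stable and $\ell$ is any given notice, there is a problem in $\mathbb R^2$ with no weakly overtaking optimal process.*

*(b) If $\Omega$ is compact and $\omega$ is Poisson stable but not Birkhoff recurrent, there is a problem in $\mathbb R$ whose sets of overtaking optimal processes differ for two diverging notices.*

*(c) There is an autonomous problem in $\mathbb R$ that has no weakly overtaking optimal process for any bounded notice.*

*Proof.* In all cases $X=[0,1]^n$, $U=[-1,1]^n$, $X_0=\{0\}$ and $g_0=0$. Hypothesis (H1) will be evident, and (H2), (H3) follow from Proposition 1.

**The case (a).** Choose $t_0=0$ and $t_{i+1}\ge t_i+1$ such that $t_{i+1}\ge T+\ell(T)$ for all $T\le t_i$. Take a nondecreasing $C^1$ function $s$ with $s(t_i)=\sqrt i$ and $\dot s\to0$. Put
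$$a\triangleq\frac{s}{1+s}\sin s .$$
Then $|a|<1$, $\limsup a=1$, $\liminf a=-1$ and $\dot a\to0$. Since $|\dot a|\le2\dot s$, we also have $\int_T^{T+\ell(T)}|\dot a|\,dt\to0$.

As $\omega\notin\Lambda$, the map $t\mapsto\omega_t$ is injective and avoids $\Lambda$. On the closed set $\{\omega_t:t\ge0\}\cup\Lambda$, define $\gamma(\omega_t)\triangleq\dot a(t)$ and $\gamma|_\Lambda\triangleq0$. This function is continuous. Indeed, $\omega_{t'_i}\to\alpha\in\Lambda$ forces $t'_i\to\infty$, and $\omega_{t'_i}\to\omega_t$ forces $t'_i\to t$. By Tietze's theorem, $\gamma$ extends to a bounded continuous function on $\Omega$. Set
$$g_1(\alpha,x,u)\triangleq\gamma(\alpha)(x_1-x_2)-2u_1^--2u_2^-,\qquad g_2\triangleq0,$$
where $u^\pm=\max(\pm u,0)$.

Then $|V_N(T,\cdot)|\le\int_T^N|\dot a|\,dt$, so $J_\ell(T;\pi)=z(T;\pi)+o(1)$. Integration by parts gives
$$z(T;\pi)=(1+a(T))x_1(T)+(1-a(T))x_2(T)-E(T)\le2-E(T),$$
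$$E(T)\triangleq\int_0^T\big[(1+a)(u_1^++u_2^-)+(1-a)(u_1^-+u_2^+)\big]dt .$$
Either $u=0$ a.e. and $z\equiv0$, or the nondecreasing function $E$ becomes positive. In both cases $\limsup_TJ_\ell(T;\pi)<2$.

On the other hand, fix $\varepsilon>0$. Raise $x_1$ to $1$ during a unit interval on which $1+a<\varepsilon$, raise $x_2$ to $1$ during a unit interval on which $1-a<\varepsilon$, and rest at all other times. This process has $\lim_TJ_\ell\ge2-2\varepsilon$. Hence no process is weakly overtaking optimal.

**The case (b).** The set $\Lambda$ contains a minimal set $M$, which does not meet the orbit of $\omega$. Take a continuous $\gamma:\Omega\to[0,1]$ equal to $1$ near $M$ and to $0$ near $\{\omega_t:0\le t\le1\}$. Set $g_1\triangleq-\gamma(\alpha)|u|$ and $g_2\triangleq x$. Then $J_\ell\le1$ always. The process that moves to $1$ during $[0,1]$ and stays there has $J_\ell=1$ for $T\ge1$.

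By Poisson stability, $\gamma(\omega_t)$ vanishes on arbitrarily late unit intervals. Choose a diverging $\ell$ such that every $[T,T+\ell(T)]$ contains one of them. The process $x\equiv0$ then has $J_\ell\equiv1$ and is overtaking optimal.

Since $M\subset\Lambda$ is invariant, there are also intervals $[p_k,p_k+k]$, with $p_k\uparrow\infty$, on which $\gamma(\omega_t)=1$. Choose a nondecreasing notice $\ell'$ with $\ell'(p_k)=k$. Now $x\equiv0$ has $J_{\ell'}(p_k)=0$ and is not overtaking optimal.

**The case (c).** Set $g_1\triangleq-u^2$ and $g_2\triangleq x$, and let $\ell\le L$ with $L>0$. The process $x\equiv0$ has $J_\ell\le\max_{y\in[0,1]}(y-y^2/L)<1$. Any other process has $\limsup_T J_\ell\le1-\int_0^\infty u^2dt<1$. Moving to $1$ with speed $\varepsilon$ gives $J_\ell=1-\varepsilon$ for all large $T$. Hence no process is weakly overtaking optimal. $\square$

**Remark 2.** Equicontinuity cannot be dropped from (H3). On $X=[0,1]^2$, with $u\in[0,1]$, consider
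$$\dot x_1=-x_1,\quad\dot x_2=(1-x_2)\big(x_2+u\,(x_1-\tfrac12)^+\big),\quad x(0)=(1,0),\quad g_1=-u,\quad g_2=x_2,$$
and $g_0=q=0$. All the other assumptions of Theorem 1 hold. If $u=0$ a.e. on $[0,\ln2]$, then $J_\ell\le0$ for $T\ge\ln2$. Otherwise $\limsup_TJ_\ell<1$. The control equal to $\varepsilon$ on $[0,\ln2]$ and to $0$ afterwards gives $J_\ell\to1-\varepsilon\ln2$. Thus no notice yields a weakly overtaking optimal process.

## 6. Example

Consider the consumer's problem of [13] in the critical case $(1-\theta)r=\varrho$. Here $r$ is the interest rate, $\varrho$ is the discount rate, and $\theta>0$, $\theta\ne1$. In present values, with $h(c)\triangleq c^{1-\theta}/(1-\theta)$, the problem with horizon $N$ reads
$$\text{maximize } h(w)+\int_0^Nh(c(t))\,dt+h(k(N))$$
$$\text{s.t. }\dot k=A-c,\quad k(0)=B-w,\quad w,\ c(t),\ k(t)\ge0,$$
where $k$ is unspent wealth and $A,B>0$. By [13, Theorem 2], for $\ell\equiv0$ there is no weakly overtaking optimal process unless $B=2A$. The controls are unbounded here, so we argue directly.

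**Theorem 4.** *With notice $\ell$, this problem has a weakly overtaking optimal process if and only if $B=2A$ or $\ell$ is unbounded. That process is $\hat w=\min(A,B)$, $\hat c\equiv A$. It is overtaking optimal if $\ell$ diverges.*

*Proof.* Put $d(c)\triangleq h(A)+h'(A)(c-A)-h(c)\ge0$ and $F_s(y)\triangleq s\,d(A+y/s)$ for $s\ge1$, $y\ge-A$. For $y\ne0$, the value $F_s(y)$ is positive, nonincreasing in $s$, and tends to $0$ as $s\to\infty$.

By Jensen's inequality, the best continuation from time $T$ consumes at the constant rate $A+(k(T)-A)/(\ell(T)+1)$ and leaves the same amount for the final action. It keeps $k\ge0$. Total spending equals $B+A(T+\ell(T))$ for every process. Therefore $J_\ell(T)$ is a function of $T$ alone minus the loss
$$L(T)\triangleq[d(w)-d(\hat w)]+\int_0^Td(c(t))\,dt+F_{\ell(T)+1}(k(T)-A).$$
All three terms are nonnegative, the first because $w\le B$.

Put $\hat k\triangleq B-\hat w$. Take $w=\hat w$, move $k$ uniformly from $\hat k$ to $A$ during $[0,s]$, and then stay at $A$. This gives $L(T)=F_s(\hat k-A)$ for $T\ge s$, which is arbitrarily small for large $s$. So a process is weakly overtaking optimal exactly when $\liminf_TL(T)=0$.

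This condition means that $w=\hat w$, $c=A$ a.e., and $\liminf_TF_{\ell(T)+1}(\hat k-A)=0$. The last equality holds if and only if $\ell$ is unbounded or $\hat k=A$, and $\hat k=A$ is equivalent to $B=2A$. If $\ell$ diverges, then $L(T)\to0$ for this process. $\square$

Theorem 1 and Proposition 1 cover versions of this problem that have no explicit solution. There may be $n$ goods, with convex compact limits on stocks and consumption, incomes inside the consumption set, and a continuous utility that is concave in consumption but not necessarily in the stocks. Incomes and tastes may follow any Poisson stable motion in a compact $\Omega$. Taking $g_1=0$, a discounted utility as $q$, and an undiscounted $g_2$ gives a criterion of the kind considered in [1; 7].

## 7. Conclusion

Under (H1)–(H3) and Poisson stability, a terminal action restores existence as soon as the time allowed for it tends to infinity, at any rate. For this class of problems, Poisson stability of the driving motion is also necessary. Among Poisson stable motions in a compact $\Omega$, and for problems with $K=X$, Birkhoff recurrence is exactly what makes the overtaking optimal processes independent of the diverging notice.

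The theorems give no rate of decay for the regret. They do not cover terminal payoffs coupled to the initial state, or problems whose finite-horizon solutions are unbounded. How much notice such problems require remains open.
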